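# Sharp Risk Bounds for Kernel Simplex-based Multinomial Logistic Regression with a Diverging Number of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel simplex-based multinomial logistic regression fits $k$ categories by minimizing the empirical logistic loss over a ball. For bounded kernels, Fu et al. (2023) proved consistency when $k=o(n)$, using a uniform deviation bound of order $B\sqrt{k/n}$, where $B$ is the normalized radius. We study how far this can be improved. For every $k$ and every distribution, the expected excess risk over the ball is at most a constant times $B/\sqrt n+B^2/n$. When $2\log k\le B\le\sqrt n$, no estimator has a smaller worst-case order, even in correctly specified models. When $\log k=o(\sqrt n)$, uniform consistency holds if and only if $B^2=o(n)$. Uniform deviation bounds cannot give this threshold: in one example the deviation diverges while the estimator is consistent. The upper bound follows from a dimension-free result, which gives the exact worst-case order of empirical risk minimization for Lipschitz convex losses whose Hessians have bounded trace. A binary example shows that the resulting misclassification rate under low noise is also sharp for this estimator.

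**Key words and phrases:** Empirical risk minimization; Kernel learning; Low-noise condition; Minimax lower bound; Mutual information; Simplex coding.

## 1. Introduction

Multinomial logistic regression (MLR) is often used with label sets that grow as data accumulate. Fu et al. (2023) proposed simplex-based MLR (SMLR) for this setting. Their kernel estimator minimizes the empirical loss over a ball of normalized radius $B$. Their Proposition 4 bounds the expected uniform deviation of the empirical risk by a multiple of $B\sqrt{k/n}$, and their Theorem 8 deduces consistency for fixed radius and $k=o(n)$.

The factor $\sqrt k$ is typical of vector contraction arguments (Maurer, 2016). Lei et al. (2019) reduced it to a power of $\log(nk)$ by using covering numbers. Related bounds for maxima of linear functions (Attias and Kontorovich, 2024) and for smooth multiclass losses (Schliserman and Koren, 2025) also contain logarithmic factors.

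A different estimator, ridge-penalized MLR with a suitable deterministic penalty, attains $B/\sqrt n$ by stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). That argument does not cover the constrained estimator, whose Lagrange multiplier is random and may vanish. The distinction matters. For general Lipschitz convex losses in dimension $d$, constrained minimizers can fail until $n$ is of order $d$ (Feldman, 2016). Their worst-case rate is $n^{-1/2}+d/n$ up to a logarithm (Carmon et al., 2024).

Our first aim is to remove $k$ and all logarithms from the risk bound of the constrained estimator. We show that the trace of the Hessian can take the place of the dimension, and that the resulting bound is exact up to constants over the corresponding class of losses. For the SMLR loss, this trace is at most one for every $k$.

Our second aim is to mark the limits of further improvement. We give a lower bound for all estimators, an example in which uniform convergence fails although the estimator is consistent, and an example attaining the misclassification rate under low noise.

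Section 2 recalls kernel SMLR. Section 3 treats general convex losses, and Section 4 gives the results for SMLR. Section 5 describes the extremal examples, and Section 6 concludes. All proofs are in the Supplementary Material below.

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Vectors denoted by $e_j$ and $e'_j$ are orthonormal, and $a_+=\max(a,0)$. Kullback–Leibler divergence and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. Hilbert spaces are real and separable.

## 2. Review of Kernel SMLR

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\{1,\dots,k\}$, with $k\ge2$. Let $K$ be a kernel with feature map $\phi:\mathcal X\to H_K$. The categories are coded by the vertices $w_1,\dots,w_k\in\mathbb R^{k-1}$ of a regular simplex, with $\sum_yw_y=0$ and $\sum_yw_yw_y^\top=\frac{k}{k-1}\mathbf I$. The hypothesis class is
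$$\mathcal F_A=\Big\{f=(\langle u_j,\phi(\cdot)\rangle)_{j=1}^{k-1}:\ \sum_j\|u_j\|^2\le A^2\Big\},$$
and the risk is
$$\mathcal E(f)=E\Big[\log\sum_y e^{\langle f(X),w_y\rangle}-\langle f(X),w_Y\rangle\Big].$$
The estimator $\widehat f$ is any minimizer of the empirical risk $\mathcal E_n$ over $\mathcal F_A$. The excess risk is $\Delta(f)=\mathcal E(f)-\min_{\mathcal F_A}\mathcal E$. Fu et al. (2023) make two assumptions.

**Assumption 1.** $K(x,x)\le C^2$ for all $x$.

**Assumption 2.** Some $f^*\in\mathcal F_A$ minimizes $\mathcal E$ over $\bigcup_{A'>0}\mathcal F_{A'}$.

Put $\theta_y=C\sum_jw_{yj}u_j$ and replace $\phi$ by $\phi/C$. Then $\|\phi(x)\|\le1$, the logits are $\langle\theta_y,\phi(x)\rangle$, and $\mathcal F_A$ corresponds to
$$\Theta_B=\Big\{\theta\in H_K^k:\ \sum_y\theta_y=0,\ \|\theta\|\le B\Big\},\qquad B=AC\sqrt{\frac{k}{k-1}}.\tag{2.1}$$

We call the model *correctly specified* if $P(Y=y\mid x)\propto\exp\langle\theta_y,\phi(x)\rangle$ for some $\theta\in\Theta_B$. Any $\theta$ with $\|\theta\|\le B$ defines such a model, because centering the $\theta_y$ preserves the probabilities and does not increase the norm. Under correct specification, Assumption 2 holds, and $\Delta(f)$ is the mean KL divergence of the true class probabilities from those given by $f$.

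## 3. Empirical Risk Minimization under a Trace Condition

Let $H$ be a Hilbert space. Let $\mathcal C(L,T)$ consist of the convex, $L$-Lipschitz, twice continuously differentiable functions on $H$ whose Hessian has trace at most $T$ everywhere.

**Assumption 3.** The observations $\zeta_1,\dots,\zeta_n$ are independent copies of $\zeta$. The loss is jointly measurable, $E|\ell(0;\zeta)|<\infty$, and $\ell(\cdot\,;\zeta)\in\mathcal C(L,T)$ for every $\zeta$. The set $\Theta$ is a nonempty closed convex subset of $\{\theta:\|\theta\|\le R\}$.

Write $\mathcal L$ and $\mathcal L_n$ for the population and empirical risks.

**Theorem 1.** *Under Assumption 3, there is a random variable $\xi\ge0$ with*
$$E\xi\lesssim\frac{LR}{\sqrt n}+\frac{TR^2}{n}$$
*such that, for all $\theta\in\Theta$ simultaneously,*
$$\mathcal L(\theta)-\min_\Theta\mathcal L\le56\Big\{\mathcal L_n(\theta)-\min_\Theta\mathcal L_n\Big\}+\xi.$$

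The theorem covers every exact or approximate empirical minimizer. Both terms in the rate are needed.

**Theorem 2.** *Fix $L,R>0$, $T\ge0$ and $n\ge1$. The supremum of $E\mathcal L(\widehat\theta)-\min_\Theta\mathcal L$, over all problems satisfying Assumption 3 and all empirical minimizers $\widehat\theta$, is of order*
$$\min\Big\{LR,\ \frac{LR}{\sqrt n}+\frac{TR^2}{n}\Big\},$$
*with absolute constants.*

**Remark 1.** The proof of Theorem 1 uses several earlier ideas.

- The reduction to nonnegative Bregman remainders follows Carmon et al. (2024).
- Gaussian perturbation is standard in PAC-Bayesian analysis (Langford and Shawe-Taylor, 2002), where its cost has been controlled through the Hessian (Ju et al., 2022).
- Chaining with mutual information is due to Asadi et al. (2018).
- The telescoping regularization path is adapted from van Handel (2018).

The additional step is the reflection inequality (S.6). It shows that the conditional variances along the path have a sum of order $R^2$, however many scales are used. This is why no logarithm appears.

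## 4. Theoretical Properties of Kernel SMLR

### 4.1 Convergence Rates

**Theorem 3.** *Under Assumption 1, for every $k\ge2$ and every distribution,*
$$E\Delta(\widehat f)\lesssim\frac{B}{\sqrt n}+\frac{B^2}{n}.\tag{4.1}$$
*If Assumption 2 also holds, then $\Delta(\widehat f)\le2B^2e^{2B}/k$.*

The matching lower bound uses Assouad's method (see Tsybakov, 2009). It applies to all estimators, including those with values outside $\mathcal F_A$.

**Theorem 4.** *For every $n\ge1$, $k\ge2$ and $B>0$, there are a finite set $\mathcal X$, a kernel satisfying Assumption 1, and a finite family of correctly specified distributions such that every estimator $\widetilde f$ satisfies*
$$E\Delta(\widetilde f)\gtrsim\min\{1,\ B/\sqrt n,\ B^2/k\}$$
*for some member of the family. If $B\ge2\log k$, the term $B^2/k$ can be deleted.*

Let $r(n,k,B)$ be the supremum of $E\Delta(\widehat f)$ over all kernels and distributions satisfying Assumptions 1 and 2, and over all choices of the minimizer.

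**Corollary 1.**

*(i) If $B\le\sqrt n$, and either $B\ge2\log k$ or $k\le B\sqrt n$, then $r(n,k,B)\asymp B/\sqrt n$.*

*(ii) For fixed $A$ and $C$, $r(n,k,B)$ is of order $\min\{n^{-1/2},k^{-1}\}$, with constants depending only on $AC$.*

*(iii) For any sequence $k_n$, the condition $B_n^2=o(n)$ implies $r(n,k_n,B_n)\to0$. If $\log k_n=o(\sqrt n)$, this condition is necessary for the worst-case excess risk of any estimator to vanish.*

Part (ii) is the setting of Theorem 8 of Fu et al. (2023), which therefore needs no restriction on $k$. The restriction in the second half of (iii) cannot be removed. If $\log k_n\ge c\sqrt n$ and $B_n=\frac13\log k_n$, then $B_n^2\ne o(n)$, but the second bound of Theorem 3 vanishes.

**Remark 2.** A growing radius is needed when the categories are distinguishable. If category $y$ has probability at least $1/2$ at some point, Jensen's inequality and (2.1) give $\|\theta_y\|\ge(1-1/k)\log(k-1)$. If this holds for every category, $B^2$ is at least of order $k\log^2k$ as $k\to\infty$. At that radius, the bound $B\sqrt{k/n}$ requires $k^2\log^2k=o(n)$, whereas Corollary 1 requires only $k\log^2k=o(n)$.

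**Remark 3.** Theorem 1 allows any closed convex subset of the ball. Hence (4.1) also holds for the sum-to-zero and reference-category versions of kernel MLR, when their own coefficients have norm at most $B$.

### 4.2 Uniform Deviations

No sharpening of the uniform deviation bound can give (4.1).

**Proposition 1.** *Let $k\ge2$ be a power of two, $n\ge k^3$ and $B\ge k^2$. There is a correctly specified model satisfying Assumption 1, with $f^*=0$, in which*
$$E\sup_{f\in\mathcal F_A}|\mathcal E_n(f)-\mathcal E(f)|\gtrsim B\sqrt{\frac{\log k}{n}}.$$

For instance, take $k\asymp n^{1/5}$ and $B^2=n/\sqrt{\log n}$. The expected uniform deviation is then at least of order $(\log n)^{1/4}$, while $E\Delta(\widehat f)\lesssim(\log n)^{-1/4}$.

### 4.3 Error Analysis under Low Noise

Let $\mathcal R(f)$ be the misclassification probability of the rule $\arg\max_y\langle f(x),w_y\rangle$, and let $\mathcal R^*$ be the Bayes error. Let $P_{(1)}(x)\ge P_{(2)}(x)$ be the two largest class probabilities.

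**Assumption 4.** For some $C_0>0$ and $\alpha\ge0$, $P\{P_{(1)}(X)-P_{(2)}(X)\le h\}\le C_0h^\alpha$ for all $0<h\le1$.

**Theorem 5.** *Let $t=B/\sqrt n$.*

*(i) If $t\le1$, the model is correctly specified, and Assumptions 1 and 4 hold, then for every $k$,*
$$E\mathcal R(\widehat f)-\mathcal R^*\lesssim(1+C_0)\,t^{(\alpha+1)/(\alpha+2)}.$$

*(ii) There is an absolute constant $t_0>0$ with the following property. For $k=2$, $\alpha\ge0$, $B\ge2$ and $t\le t_0$, some correctly specified model satisfies Assumptions 1 and 4 with $C_0=5^\alpha$, and*
$$E\mathcal R(\widehat f)-\mathcal R^*\gtrsim t^{(\alpha+1)/(\alpha+2)}.$$

Part (i) combines (4.1) with a comparison inequality of the type in Theorem 7 of Fu et al. (2023). Part (ii) shows that the estimator itself attains the exponent in that inequality. It is a lower bound for $\widehat f$, and we do not claim it for other classifiers.

## 5. Extremal Examples

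**Example 1** (trace term). Suppose $TR\ge16L$, and put $p=2\lfloor\min\{n,TR/(16L)\}\rfloor$. Let $\Theta$ be the ball of radius $R$ in $\mathbb R^{2^p}$. An observation is a set $S$ of coordinates. With probability $p/(2n)$ it is a uniformly random subset, and otherwise it is empty. The loss is
$$\ell(\theta;S)=L\Big\{(R/2)^p+\sum_{j\in S}\theta_j^p\Big\}^{1/p}.$$
This is a smooth version of the unseen-coordinate construction of Shalev-Shwartz et al. (2010); see also Feldman (2016).

**Example 2** (balanced categories). Put $\tau=\min\{1,B/\sqrt n,B^2/k\}$, $\delta^2=\tau/3$ and $M=\lceil n\tau/k\rceil$. Let $X$ be uniform on $\{1,\dots,M\}$, with $\phi(b)=e_b$. Form $\lfloor k/2\rfloor$ pairs of categories. At the point $b$, the $j$th pair has logits $(\omega_{bj}\delta/2,-\omega_{bj}\delta/2)$, where $\omega_{bj}=\pm1$. An unpaired category has logit zero.

**Example 3** (one frequent category). Suppose $B\ge2\log k$. Put $\tau=\min\{1,B/\sqrt n\}$, $\delta^2=\tau/8$ and $M=\lceil n\tau\rceil$. Let $X$ be uniform on $\{1,\dots,M\}$, with $\phi(b)=(e_0+e_b)/\sqrt2$. For signs $\omega_b$, set
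$$\theta_1=\sqrt2\Big\{\log(k-1)\,e_0+\delta\sum_b\omega_be_b\Big\},\qquad\theta_2=\dots=\theta_k=0.$$

**Example 4** (two additive factors). Let $k=2^q$ and $M=qk$. Let $X=(a,b)$ be uniform on $\{1,\dots,q\}\times\{1,\dots,M\}$, with $\phi(a,b)=(e_a+e'_b)/\sqrt2$. Let $Y$ be uniform and independent of $X$. The analysis groups the columns of a binary matrix by their patterns, a device going back to Lupanov (1956). A similar logarithm occurs for $k$-fold unions (Eisenstat and Angluin, 2007).

**Example 5** (low noise). Let $k=2$, and write the log-odds as $\langle v,\phi(x)\rangle$, so that (2.1) becomes $\|v\|^2\le2B^2$. Put $\delta=t^{1/(\alpha+2)}$, $N=\lfloor B^2/(4\delta^2)\rfloor$ and $\kappa=10^{-4}$. There are three kinds of points:

- $n^3$ background points with features $(e_0+e'_a)/2$, sharing probability $1/2$ equally;
- $N$ boundary points with features $(\delta e_0+e_b)/2$, each of probability $\kappa/(nt)$;
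- one anchor point with feature $e_0$, carrying the remaining probability.

The true parameter is $v^*=-e_0+2\delta\sum_{b=1}^Ne_b$. Noise at the background points forces a large Lagrange multiplier, and the resulting shrinkage reverses the decisions at the boundary points.

## 6. Conclusion

For bounded kernels, the number of categories imposes no cost on the worst-case excess risk bound (4.1) of kernel SMLR. When $\log k=o(\sqrt n)$, the exact condition for uniform consistency is $B^2=o(n)$. This condition does not ensure uniform convergence.

Two ranges remain open. For $B>\sqrt n$, we have shown that the second term of the bound is needed in the class $\mathcal C(L,T)$, but not for the SMLR loss itself. When $B$ diverges with $B<2\log k$ and $k>B\sqrt n$, our upper and lower bounds need not match.

## Supplementary Material

### S1. Preliminary Lemmas

We use four standard facts. For Gaussian concentration, the variational formula and Pinsker's inequality, see Boucheron et al. (2013). Below, $G$ is a finite-dimensional standard normal vector.

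**(F1)** If $F$ is $\Lambda$-Lipschitz, then $P\{F(G)>EF(G)+z\}\le e^{-z^2/(2\Lambda^2)}$ for $z>0$. If $g\in\mathcal C(L,T)$, the heat equation gives $Eg(v+\sigma G)-g(v)\le T\sigma^2/2$.

**(F2)** If $F$ is bounded and $Ee^{F(\chi,z)}\le1$ for every fixed $z$, then $EF(\chi,Z)\le I(\chi;Z)$. This follows from the Donsker–Varadhan formula.

**(F3)** Let $V$ be a function of $\chi$, and let $G$ be independent of $\chi$ and a $\sigma$-field $\mathcal G$ jointly. For every $\mathcal G$-measurable $\bar V$,
$$I(\chi;V+\sigma G\mid\mathcal G)\le E\|V-\bar V\|^2/(2\sigma^2).$$
This follows by using $N(\bar V,\sigma^2\mathbf I)$ as the reference law.

**(F4)** Pinsker's inequality states that $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$. In particular, if $\mathrm{KL}(P\|Q)\le1/2$, every test between $P$ and $Q$ has average error at least $1/4$.

**Lemma 1.** *Let $g_1,\dots,g_n\in\mathcal C(L,T)$ be nonnegative, with $g_i(0)=0$. Let $\chi_1,\dots,\chi_n$ be independent and uniform on $\{0,1\}$. Then*
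$$E\sup_{\|u\|\le R}\frac1n\sum_i\{\chi_i-56(1-\chi_i)\}g_i(u)\lesssim s,\qquad s=\frac{LR}{\sqrt n}+\frac{TR^2}{n}.$$

*Proof.* It suffices to bound the expectation at $u=U$, where $U$ is an arbitrary function of $\chi$ with $\|U\|\le R$. Since $U$ takes finitely many values, we may restrict the $g_i$ to their span and assume that $H$ is finite-dimensional. Write $\bar E$ for expectation combined with averaging over $i$.

Choose an integer $J\ge0$ with $2^Js\ge LR$. For $0\le m\le J$, put
$$\gamma_m=2^{J-m}s,\qquad\beta_m=\frac{R^2}{s\gamma_m},\qquad\sigma_m^2=\frac{\gamma_mR^2}{4ns}.$$
The definition of $s$ gives
$$T\sigma_m^2\le\gamma_m/4,\qquad L^2\sigma_m^2\le\gamma_ms/4.\tag{S.1}$$

*Step 1: a regularization path.* Define
$$d_i(u,v)=\max\{\langle\nabla g_i(u),u-v\rangle,\ g_i(v)-g_i(u)\}.$$
This function is convex in $v$ and vanishes at $v=u$. By convexity of $g_i$,
$$|g_i(v)-g_i(u)|\le d_i(u,v).\tag{S.2}$$
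Let
$$\Pi_m(v)=\frac{\beta_m}{n}\sum_i\{d_i(U,v)-\gamma_m\}_+^2\quad(0\le m\le J),\qquad\Pi_m=0\quad(m<0).$$
Let $V_m$ minimize $\|v\|^2+\Pi_m(v)$ over $H$, and let $\Phi_m$ be the minimum. Both are functions of $\chi$, and both vanish for $m<0$. Taking $v=U$ shows that $\Phi_m\le R^2$. Strong convexity gives
$$\|v\|^2+\Pi_m(v)\ge\Phi_m+\|v-V_m\|^2\qquad\text{for all }v.\tag{S.3}$$
Apply (S.3) at level $m-1$ with $v=V_m$, and use $\Pi_{m-1}\le\Pi_m/2$. This yields
$$a_m:=E(\Phi_m-\Phi_{m-1})\ge E\|V_m-V_{m-1}\|^2+\tfrac12E\,\Pi_m(V_m),\qquad\sum_{m=0}^Ja_m\le R^2.\tag{S.4}$$

*Step 2: Gaussian perturbations.* Let $G_0,\dots,G_J$ be independent standard normal vectors, independent of $\chi$. Define
$$Z_m=V_m+\sigma_mG_m,\qquad W_{mi}=\Big\{\max_{r=0,1,2}d_i(U,V_m+r\sigma_mG_m)-2\gamma_m\Big\}_+.$$
For $r=1,2$, consider the variables
$$-r\sigma_m\langle\nabla g_i(U),G_m\rangle\qquad\text{and}\qquad g_i(V_m+r\sigma_mG_m)-g_i(V_m).$$
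With $F$ ranging over these four variables,
$$W_{mi}\le\{d_i(U,V_m)-\gamma_m\}_++\sum_F(F-\gamma_m)_+.$$

Given $\chi$, each $F$ is $2L\sigma_m$-Lipschitz in $G_m$. By (F1) and (S.1), its mean is at most $\gamma_m/2$, and $P(F>\gamma_m/2+z)\le e^{-z^2/(2\gamma_ms)}$. Therefore
$$E(F-\gamma_m)_+^2\le(2/\gamma_m)^4E(F-\gamma_m/2)_+^6\lesssim s^3/\gamma_m.$$
Together with (S.4), this gives
$$b_m:=\beta_m\bar EW_{mi}^2\lesssim a_m+R^2s^2/\gamma_m^2,\qquad\sum_{m=0}^Jb_m\lesssim R^2.\tag{S.5}$$

*Step 3: conditional variances.* Let $\mathcal G_m=\sigma(Z_0,\dots,Z_m)$, with $\mathcal G_{-1}$ trivial, and put
$$\nu_m=E\|V_m-E(V_m\mid\mathcal G_m)\|^2.$$
Fix $m$. Given $\mathcal G_m$, draw a conditionally independent copy $(\chi',G'_m)$ of $(\chi,G_m)$. Mark quantities computed from the copy with primes. Then $Z_m=V'_m+\sigma_mG'_m$ almost surely.

Put $D=2\gamma_m+W_{mi}$ and $D'=2\gamma_m+W'_{mi}$. Applying (S.2) twice at the common point $Z_m$ gives $g_i(U')-g_i(U)\le D+D'$. Hence
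$$g_i(V'_m+r\sigma_mG'_m)-g_i(U)\le D+2D',\qquad r=0,2.$$
Let $Z^+=V'_m+2\sigma_mG'_m=2Z_m-V'_m$, the reflection of $V'_m$ in $Z_m$. By convexity,
$$\begin{aligned}\langle\nabla g_i(U),U-V'_m\rangle&=2\langle\nabla g_i(U),U-Z_m\rangle+\langle\nabla g_i(U),Z^+-U\rangle\\&\le2D+g_i(Z^+)-g_i(U)\le3D+2D'.\end{aligned}$$
Both terms in the definition of $d_i(U,V'_m)$ are now bounded, so
$$d_i(U,V'_m)\le10\gamma_m+3W_{mi}+2W'_{mi}.\tag{S.6}$$

For $m\ge4$, we have $\gamma_{m-4}=16\gamma_m$ and $\beta_{m-4}=\beta_m/16$. Thus (S.6) implies
$$E\,\Pi_{m-4}(V'_m)\le\tfrac{25}{16}b_m\le2b_m.$$
The same bound is trivial for $m<4$.

Given $\mathcal G_m$, the vector $V'_m$ is independent of $V_{m-4}$ and has the law of $V_m$. Also, $E\|V'_m\|^2=E\|V_m\|^2\le E\Phi_m$. Applying (S.3) at level $m-4$, we obtain
$$\nu_m\le E\|V'_m-V_{m-4}\|^2\le E(\Phi_m-\Phi_{m-4})+2b_m.$$
By (S.4) and (S.5), $\sum_m\nu_m\lesssim R^2$.

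*Step 4: information.* Apply (F3) with $\bar V=E(V_{m-1}\mid\mathcal G_{m-1})$. By (S.4),
$$I(\chi;Z_m\mid\mathcal G_{m-1})\le(a_m+\nu_{m-1})/\sigma_m^2.$$
Let $I_m=I(\chi;Z_0,\dots,Z_m)$. The chain rule and $\sum_{l\ge m}\gamma_l\le2\gamma_m$ give
$$\sum_m\gamma_mI_m\le\frac{8ns}{R^2}\sum_m(a_m+\nu_{m-1})\lesssim ns.\tag{S.7}$$

*Step 5: level sets.* Let $h_{mi}=\mathbb 1\{g_i(Z_m)\ge4\gamma_m\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, (F2) applies to $\frac13\sum_ih_{mi}\{\chi_i-2(1-\chi_i)\}$. It gives
$$\bar E\chi_ih_{mi}\le2\bar E(1-\chi_i)h_{mi}+3I_m/n.$$
By (S.2), $|g_i(U)-g_i(Z_m)|\le3\gamma_m$ unless $W_{mi}>\gamma_m$. Consequently,
$$\bar E\chi_i\mathbb 1\{g_i(U)\ge7\gamma_m\}\le2\bar E(1-\chi_i)\mathbb 1\{g_i(U)\ge\gamma_m\}+\frac{3I_m}{n}+\frac{3\bar EW_{mi}^2}{\gamma_m^2}.\tag{S.8}$$

We have $0\le g_i(U)\le LR\le\gamma_0$. Every $z\in[0,\gamma_0]$ satisfies
$$z\le7s+14\sum_m\gamma_m\mathbb 1\{z\ge7\gamma_m\},\qquad\sum_m\gamma_m\mathbb 1\{z\ge\gamma_m\}\le2z.$$
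Multiply (S.8) by $14\gamma_m$ and sum over $m$. Since $\bar EW_{mi}^2/\gamma_m=sb_m/R^2$,
$$\bar E\chi_ig_i(U)\le56\bar E(1-\chi_i)g_i(U)+7s+\frac{42}{n}\sum_m\gamma_mI_m+\frac{42s}{R^2}\sum_mb_m.$$
The lemma follows from (S.5) and (S.7). ∎

**Lemma 2.** *Consider Example 2 or 3. Let $N$ be the number of signs. Let $w$ be the probability that an observation falls at a given point and pair (Example 2), or at a given point (Example 3). If $nw\delta^2\le1$, then every estimator of the class probabilities has expected KL loss $\gtrsim Nw\delta^2$ for some choice of signs.*

*Proof.* Each sign sets the log-odds of one binary outcome to $\pm\delta$. The outcome is the member of the pair in Example 2, and the event $\{Y=1\}$ in Example 3. The rest of the distribution, including $w$, does not depend on the signs.

Samples from two sign vectors differing in one place therefore have divergence $nw\delta\tanh(\delta/2)\le1/2$. By (F4), under uniformly random signs, each estimated log-odds is zero or has the wrong sign with probability at least $1/4$.

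By the chain rule, the KL loss is at least $w$ times the sum of the $N$ binary divergences. By (F4), each sign error contributes at least $\frac w2\tanh^2(\delta/2)$, which is of order $w\delta^2$ because $\delta\le1$. ∎

### S2. Proofs of the Main Results

**Proof of Theorem 1.** Let $\theta^\circ$ minimize $\mathcal L$ over $\Theta$; it exists by weak compactness. Define
$$g_\zeta(u)=\ell(\theta^\circ+u;\zeta)-\ell(\theta^\circ;\zeta)-\langle\nabla\ell(\theta^\circ;\zeta),u\rangle.$$
This function is nonnegative, vanishes at zero, and belongs to $\mathcal C(2L,T)$. Let $g(u)$ and $\bar g(u)$ be its population and sample means. Let $\mu$ and $\bar\mu$ be those of $\nabla\ell(\theta^\circ;\zeta)$. Put
$$\xi_0=\sup_{\|u\|\le2R}\{g(u)-56\bar g(u)\}\ge0.$$

For $\theta\in\Theta$ and $u=\theta-\theta^\circ$, optimality gives $\langle\mu,u\rangle\ge0$. Hence
$$\begin{aligned}\mathcal L(\theta)-\mathcal L(\theta^\circ)&=\langle\mu,u\rangle+g(u)\le56\{\langle\mu,u\rangle+\bar g(u)\}+\xi_0\\&\le56\{\mathcal L_n(\theta)-\mathcal L_n(\theta^\circ)\}+112R\|\bar\mu-\mu\|+\xi_0.\end{aligned}$$
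Take $\xi=112R\|\bar\mu-\mu\|+\xi_0$. We have $\mathcal L_n(\theta^\circ)\ge\min_\Theta\mathcal L_n$ and $E\|\bar\mu-\mu\|\le L/\sqrt n$, so it remains to bound $E\xi_0$.

With an independent second sample $\zeta'_1,\dots,\zeta'_n$, Jensen's inequality gives
$$E\xi_0\le E\sup_{\|u\|\le2R}\frac1n\sum_i\{g_{\zeta'_i}(u)-56g_{\zeta_i}(u)\}.$$
Exchange $\zeta_i$ and $\zeta'_i$ whenever $\chi_i=0$, and split the supremum between the two samples. This yields
$$E\xi_0\le2E\sup_{\|u\|\le2R}\frac1n\sum_i\{\chi_i-56(1-\chi_i)\}g_{\zeta_i}(u).$$
Apply Lemma 1 conditionally on the sample, with $2L$ and $2R$ in place of $L$ and $R$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and the trivial bound $2LR$.

For the term $LR/\sqrt n$, take $\Theta=[-R,R]$ and $\ell(\theta;\zeta)=L\zeta\theta$, where $\zeta=\pm1$ has mean $\pm1/(4\sqrt n)$. The two sample laws have divergence at most $1/6$. By (F4), under one of them the excess risk is at least $LR/(4\sqrt n)$ with probability at least $1/4$. This proves the lower bound if $TR<16L$.

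Otherwise, also use Example 1. Since $p\ge2$ is even, its loss is smooth, convex and $L$-Lipschitz. Write $\ell=L\rho$, so that $\rho\ge R/2$. By Hölder's inequality and $|S|^{2/p}\le4$,
$$\operatorname{tr}\nabla^2\ell\le L(p-1)\rho^{1-p}\sum_{j\in S}\theta_j^{p-2}\le\frac{4Lp}{\rho}\le\frac{8Lp}{R}\le T.$$

By Markov's inequality, at most $p$ observations are drawn as random subsets with probability at least $1/2$. Given this event, some coordinate $j$ lies in none of them with probability at least $1-(1-2^{-p})^{2^p}\ge1/2$. Then $Re_j$ is an exact empirical minimizer.

A new observation contains $j$ with probability $p/(4n)$, and in that case the loss at $Re_j$ exceeds the loss at zero by at least $LR/2$. The excess risk is thus at least $pLR/(8n)\gtrsim\min\{LR,TR^2/n\}$. The larger of the two lower bounds has the stated order. ∎

**Proof of Theorem 3.** Let $\pi$ be the vector of fitted probabilities at $x$. The loss has gradient $(\pi-e_y)\otimes\phi(x)$ and Hessian
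$$\{\operatorname{diag}(\pi)-\pi\pi^\top\}\otimes\phi(x)\phi(x)^\top.$$
It therefore belongs to $\mathcal C(\sqrt2,1)$, and Theorem 1 with $\Theta=\Theta_B$ gives (4.1).

On $\Theta_B$, all logits lie in $[-B,B]$, so the Hessian has operator norm at most $\max_y\pi_y\le e^{2B}/k$. Under Assumption 2, the derivative of $\mathcal E$ vanishes at $f^*$. Taylor's formula along a segment of length at most $2B$ gives the second bound. ∎

**Proof of Theorem 4 and Corollary 1.** In Example 2,
$$\|\theta\|^2\le kM\delta^2/4\le(n\tau^2+k\tau)/12\le B^2,$$
so the model is correctly specified. The softmax denominator lies between $k$ and $k\cosh(\delta/2)$. Hence $2/(Mk)\le w\le3/(Mk)$, which gives $nw\delta^2\le1$ and $Nw\ge2/3$.

In Example 3, $B\ge2\log k>1$, so
$$\|\theta\|^2=2\log^2(k-1)+2M\delta^2\le B^2/2+(n\tau^2+\tau)/4\le B^2.$$
Here $N=M$ and $w=1/M$, so $nw\delta^2\le1$ and $Nw=1$.

In both cases, Lemma 2 gives a lower bound of order $\tau$, which proves Theorem 4.

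Corollary 1 follows by comparing Theorems 3 and 4. For necessity in (iii), suppose that $B_n^2\ge cn$ along a subsequence. Then eventually $B_n\ge2\log k_n$ on that subsequence, and the lower bound stays away from zero. ∎

**Proof of Proposition 1.** Use Example 4. The number of points is $N=qM$, and $2\le N\le k^3\le n$. Put $\gamma=B/\sqrt{3M}$. Since $B\ge k^2$ and $q\le k/2$, we have $\gamma\ge2\log k$.

Let $\widehat p$ be the empirical distribution of the covariates, and put $S_b=\{a:\widehat p(a,b)>1/N\}$. Identify the categories with the subsets $S$ of $\{1,\dots,q\}$, and define
$$\theta_S=\sqrt2\,\gamma\Big(\sum_{a\in S}e_a+\sum_{b:S_b=S}e'_b\Big).$$
Then $\|\theta\|^2=2\gamma^2(qk/2+M)=B^2$.

The logit of $S$ at $(a,b)$ is $\gamma(\mathbb 1\{a\in S\}+\mathbb 1\{S=S_b\})$. Its average over $S$ does not depend on $(a,b)$. Let $\psi(a,b)$ be the logarithm of the softmax denominator. Then $\psi(a,b)\ge2\gamma$ if $a\in S_b$, and $\psi(a,b)\le\gamma+\log k\le3\gamma/2$ otherwise.

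The corresponding $f$ depends only on the covariates. Averaging over the labels gives
$$E\{\mathcal E_n(f)-\mathcal E(f)\mid x_1,\dots,x_n\}=\sum_x\Big\{\widehat p(x)-\frac1N\Big\}\Big\{\psi(x)-\frac{7\gamma}{4}\Big\}\ge\frac\gamma4\sum_x\Big|\widehat p(x)-\frac1N\Big|.$$

Each count $n\widehat p(x)$ has variance $\nu\ge n/(2N)\ge1/2$ and fourth central moment at most $3\nu^2+\nu\le5\nu^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{\nu/5}$. The expectation of the last display is therefore at least of order $\gamma\sqrt{N/n}=B\sqrt{q/(3n)}$. ∎

**Proof of Theorem 5.** (i) Let $\rho(x)$ be $P_{(1)}(x)$ minus the true probability of the predicted category. It is at most the $\ell_1$ distance between the true and fitted probability vectors. Hence (F4) gives $E_X\rho^2\le2\Delta(\widehat f)$.

If $0<\rho(x)\le h$, then $P_{(1)}(x)-P_{(2)}(x)\le h$. Thus
$$\mathcal R(\widehat f)-\mathcal R^*=E_X\rho\le C_0h^{1+\alpha}+2\Delta(\widehat f)/h.$$
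Take $h=t^{1/(\alpha+2)}$ and apply (4.1).

(ii) Use Example 5. All features have norm at most one, and $\|v^*\|^2=1+4N\delta^2\le2B^2$. Since $B\ge2$, we have $B^2/(8\delta^2)\le N\le B^2/(4\delta^2)$. The boundary points therefore have total probability between $\kappa\delta^\alpha/8$ and $\kappa\delta^\alpha/4$, and the anchor has probability at least $1/4$.

The gap $P_{(1)}-P_{(2)}$ equals $\tanh(\delta/4)\ge\delta/5$ at the boundary points and exceeds $1/5$ elsewhere. Assumption 4 thus holds with $C_0=5^\alpha$.

Code the labels as $y_i\in\{0,1\}$, and let $\pi(z)=1/(1+e^{-z})$. The fitted vector $\widehat v$ satisfies, for some $\lambda\ge0$,
$$\lambda\widehat v=\sum_i\{y_i-\pi(\langle\widehat v,\phi(x_i)\rangle)\}\phi(x_i).\tag{S.9}$$
Write $\widehat v_0$, $\widehat v_b$ and $\widehat v'_a$ for its coordinates. Let $\Omega$ be the event that

- at least $n/4$ observations are background points;
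- these observations fall at distinct points;
- $-2\le\widehat v_0\le-1/2$.

The first two conditions fail with probability $\lesssim1/n\le t^2$. If the third fails, the anchor contributes at least a positive absolute constant to $\Delta(\widehat f)$. By (4.1) and Markov's inequality, this has probability $\lesssim t$. Choose $t_0\le1/4$ so small that $P(\Omega)\ge1/2$.

At most $2B^2\le n/8$ coordinates of $\widehat v$ exceed one in absolute value. On $\Omega$, at least $n/8$ background observations therefore have fitted log-odds in $[-3/2,3/2]$. Their residuals have absolute value at least $1/6$, so (S.9) gives $\lambda|\widehat v'_a|\ge1/12$ for each of them. Summing squares yields $2B^2\lambda^2\ge n/1152$, that is,
$$\lambda\ge1/(48t)\qquad\text{on }\Omega.$$

Fix a boundary point $b$, and put $D_b=\sum_{i:x_i=b}(y_i-1/2)$. Suppose that $\Omega$ holds and that the fitted log-odds $(\delta\widehat v_0+\widehat v_b)/2$ is nonnegative. Then $\widehat v_b\ge\delta/2$, while (S.9) gives $\lambda\widehat v_b\le D_b/2$. Hence $D_b\ge\delta/(48t)$.

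On the other hand, since $\delta^2\ge t$,
$$ED_b^2\le\frac{\kappa}{4t}+\Big(\frac{\kappa\delta}{8t}\Big)^2\le\frac{\kappa\delta^2}{t^2},\qquad\text{so}\qquad P\Big(D_b\ge\frac{\delta}{48t}\Big)\le48^2\kappa<\frac14.$$
The fitted log-odds at $b$ is thus negative with probability at least $1/4$, although the true log-odds is positive. Summing over the boundary points gives
$$E\mathcal R(\widehat f)-\mathcal R^*\ge\frac14\cdot\frac{\kappa\delta^\alpha}{8}\cdot\frac\delta5\gtrsim t^{(\alpha+1)/(\alpha+2)}.\qquad∎$$
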